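# Sharp Convergence Times and a Convergence Criterion for the Gabbay–Rodrigues Iteration Schema

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabbay and Rodrigues showed that their iteration schema takes any initial values on a finite argumentation network, in the limit, to the complete labelling of Caminada and Pigozzi. We determine how long this takes. For $n$ nodes and initial values in $\{0,\frac12,1\}$, we find the exact worst-case error at every iteration. A fixed tolerance $\varepsilon\le\frac14$ then requires $\kappa n-\beta\ln n+O_\varepsilon(1)$ iterations in the worst case, where $\kappa\approx4.4035$ and $\beta\approx3.444$. For arbitrary initial values and $n\ge7$, we find the worst-case number of iterations up to an absolute additive constant, in terms of $n$, $\varepsilon$ and the distance of the undecided initial values from $\{0,1\}$. These results also hold for propositional acceptance conditions evaluated with minimum, maximum and complement. We then characterise the monotone argumentation-friendly functions that can replace the minimum in the convergence theorem, and show that with the product the limit need not exist.

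## 1 Orientation and Background

### 1.1 Orientation

Suppose that the arguments of a finite network have received values in $[0,1]$, perhaps from a vote. Gabbay and Rodrigues [8] proposed an iteration schema which repairs such values. Their main theorem says that the iterates converge to the complete labelling $\lambda_{CP}$ given by the down-admissible and up-complete constructions of Caminada and Pigozzi [5].

The theorem leaves two questions open.

1. *How many iterations are needed?* It is proved in [8] that the sets of nodes with values $0$ and $1$ stop changing within $n$ iterations, where $n$ is the number of nodes. No bound is proved for the approach to the limit, although linear time is asserted there on the basis of examples.
2. *For which equations does the theorem hold?* The proof in [8] treats attacks combined by the minimum. Other functions, in particular the product, and abstract dialectical frameworks are proposed there for further study.

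Theorem 2.10 answers the first question. Let the initial values lie in $\{0,1\}\cup[\delta,1-\delta]$. For a fixed tolerance $\varepsilon\le\frac14$ and $n\ge7$, the worst-case number of iterations is
$$
\max\left\{\kappa n-\beta\ln n,\ \log_{3/2}\frac{3^n}{\delta}\right\}+O_\varepsilon(1),
\qquad \kappa\approx4.4035,\quad\beta\approx3.444 .
$$
For initial values in $\{0,\frac12,1\}$ we obtain an exact result: a chain of attacks has the largest possible error at every iteration. The upper bounds hold for general acceptance conditions, and the lower bounds use attacks only. The proofs do not use the convergence theorem of [8], which follows as a special case.

Theorem 3.2 answers the second question for monotone argumentation-friendly functions $g$. In the usual case where $g(x)=x$ on sequences of length one, the convergence theorem holds on all finite argumentation networks if and only if
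$$
g(\underbrace{x,\dots,x}_{d})>\frac{x}{4-6x}\qquad\text{for all }d\ge1\text{ and }0<x<\tfrac12 .
$$

Section 4 contains examples, and Section 5 discusses earlier work and the origins of our methods.

### 1.2 Background

An *argumentation network* [6] is a pair $\langle S,R\rangle$ with $R\subseteq S\times S$. Throughout, $S$ is finite and $n=|S|\ge1$. We write $Att(X)=\{Y\mid (Y,X)\in R\}$.

More generally, a *network* gives each $X\in S$ an *acceptance condition* $C_X$, which is a formula built from the nodes using $\top,\bot,\neg,\wedge,\vee$. An argumentation network is the case $C_X=\bigwedge_{Y\in Att(X)}\neg Y$, the empty conjunction being $\top$. For an assignment $V:S\to[0,1]$, we compute $C_X(V)$ by reading the connectives as $1$, $0$, $1-x$, $\min$ and $\max$.

*The labelling semantics.* A *labelling* is an assignment with values in $\{1,0,\frac12\}$, read as **in**, **out** and **und**. The values $0$ and $1$ are *crisp*. The labelling $[V]$ is obtained from $V$ by replacing all non-crisp values with $\frac12$, and we use the same notation for single values.

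Write $\lambda\sqsubseteq\mu$ if $\mu$ agrees with $\lambda$ wherever $\lambda$ is crisp. The meet $\lambda\sqcap\mu$ keeps the crisp values on which the two agree and is $\frac12$ elsewhere. Put $\Gamma(\lambda)(X)=C_X(\lambda)$. By induction on formulas, $\Gamma$ preserves $\sqsubseteq$. A labelling is *admissible* if $\lambda\sqsubseteq\Gamma(\lambda)$ and *complete* if $\lambda=\Gamma(\lambda)$. For argumentation networks these are the usual notions.

Given $V_0$, let $\lambda_{da}$ be the greatest admissible labelling below $[V_0]$, and let $\lambda_{CP}$ be the least complete labelling above $\lambda_{da}$. The following standard argument (compare [5, 2]) shows that they exist.

**Lemma 1.1.** *Let $\mu_0=[V_0]$ have $k$ crisp values, and let $\mu_{t+1}=\mu_t\sqcap\Gamma(\mu_t)$. Then $\mu_t=\lambda_{da}$ for $t\ge k$, and $\lambda_{CP}=\Gamma^n(\lambda_{da})$.*

**Proof.** The sequence $\mu_t$ loses a crisp value at each step until it becomes constant, and its final term is admissible. If $\nu\sqsubseteq\mu_t$ is admissible, then $\nu\sqsubseteq\Gamma(\nu)\sqsubseteq\Gamma(\mu_t)$, so $\nu\sqsubseteq\mu_{t+1}$. This proves the first claim.

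The sequence $\Gamma^j(\lambda_{da})$ increases, gaining a crisp value at each step until it becomes constant. It stays below every complete labelling above $\lambda_{da}$. This proves the second claim. ∎

**Remark 1.2.** In an abstract dialectical framework [4], the operator defining the semantics gives $X$ a crisp value exactly when its condition takes that value under all two-valued completions of $\lambda$. It is a classical fact that this operator equals $\Gamma$ when each $C_X$ is written as the disjunction of all its prime implicants.

Indeed, a crisp value of $C_X(\lambda)$ is shared by all completions. If all completions satisfy the condition, the crisp part of $\lambda$ contains a prime implicant. If none does, every prime implicant has a literal which is false under $\lambda$. Section 2 therefore covers these frameworks, with their standard semantics, when the conditions are written in this form. The form may be long, but our iteration counts do not depend on its length.

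*The iteration schema.* Put
$$K(a,v)=(1-v)\min\{\tfrac12,a\}+v\max\{\tfrac12,a\}.$$
The schema is
$$V_{t+1}(X)=K\big(C_X(V_t),V_t(X)\big).\tag{GR}$$
On argumentation networks this is exactly the schema of [8]. Its *error* at iteration $t$ is
$$\mathrm{Err}(t)=\max_{X\in S}|V_t(X)-\lambda_{CP}(X)|.$$

We say that $V_0$ has *margin* $\delta\in(0,\frac12]$ if its values lie in $\{0,1\}\cup[\delta,1-\delta]$. Every assignment has some margin, and the assignments with margin $\frac12$ are the labellings.

## 2 The Speed of the Gabbay–Rodrigues Iteration Schema

In the lemmas and proofs of this section we rescale by $v\mapsto2v-1$. Thus labels are $1,-1,0$, the crisp values are $\pm1$, and negation is $x\mapsto-x$. Write $u_t=2V_t-1$ and $\ell=2\lambda_{CP}-1$. The schema becomes
$$
u_{t+1}(X)=H\big(C_X(u_t),u_t(X)\big),\qquad H(a,x)=\frac{a+|a|x}{2}.
$$
On $[-1,1]^2$ the function $H$ is non-decreasing in each variable, and
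$$H(-a,-x)=-H(a,x),\qquad |H(a,x)|\le |a|\,\frac{1+|x|}{2}.\tag{1}$$
Moreover, $H(a,x)$ is crisp exactly when $a=x=\pm1$, and then it equals $x$.

We shall bound the error separately at the nodes that $\ell$ decides and at those it leaves undecided. We start with three properties of formulas. For $r\in[0,1]$, say that a number $x$ *$r$-respects* a label $b$ if
$$b\ne1\Rightarrow x\le r,\qquad\text{and}\qquad b\ne-1\Rightarrow x\ge-r.$$

**Lemma 2.1.** *Let $C$ be a formula, $u$ an assignment and $\mu$ a labelling.*

1. *$[C(u)]=C([u])$.*
2. *Let $r\in[-1,1]$. If $\mu(Y)u(Y)\ge r$ whenever $\mu(Y)\neq0$, and if $C(\mu)\ne0$, then $C(\mu)C(u)\ge r$.*
3. *Let $r\in[0,1]$. If $u(Y)$ $r$-respects $\mu(Y)$ for all $Y$, then $C(u)$ $r$-respects $C(\mu)$.*

**Proof.** We use induction on $C$. The claims hold for nodes and constants and are preserved by negation. By De Morgan's law it remains to consider $C=C_1\wedge C_2$. Claim 1 follows because $[\cdot]$ is non-decreasing and so commutes with $\min$.

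For claim 2, if $C(\mu)=1$, then both $C_i(\mu)=1$, so both $C_i(u)\ge r$. If $C(\mu)=-1$, then some $C_i(\mu)=-1$, so $C(u)\le C_i(u)\le-r$.

For claim 3, if $C(\mu)\ne1$, then some $C_i(\mu)\ne1$, so $C(u)\le C_i(u)\le r$. If $C(\mu)\ne-1$, then both $C_i(\mu)\ne-1$, so both $C_i(u)\ge-r$. ∎

**Lemma 2.2.** *The labellings $[u_t]$ form the sequence $\mu_t$ of Lemma 1.1. If the non-crisp values of $u_t$ have modulus at most $1-\eta$, where $0<\eta\le1$, then those of $u_{t+1}$ have modulus at most $1-\eta/2$.*

**Proof.** The first claim follows from Lemma 2.1(1) and the description of the crisp values of $H$.

For the second, let $a=C_X(u_t)$ and $x=u_t(X)$. The number $a$ is $\pm1$ or $\pm u_t(Y)$ for some $Y$. If $a$ is not crisp, (1) gives $|H(a,x)|\le1-\eta$. If $x$ is not crisp, it gives $|H(a,x)|\le1-\eta/2$. If both are crisp, then $H(a,x)\in\{x,0\}$. ∎

The error at decided nodes is governed by the following array. Let
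$$B(x,y)=1-(1-x)(1-y/2),$$
which maps $[0,1]^2$ into $[0,1]$ and is non-decreasing in each variable. For $k,t\ge1$ define
$$
E_0(t)=0,\qquad E_k(1)=1,\qquad E_k(t+1)=B\big(E_{k-1}(t),E_k(t)\big).\tag{2}
$$
By induction, $E_k(t)$ is non-increasing in $t$, $E_k(t)=1$ for $t\le k$, and $E_1(t)=2^{1-t}$. Since $B(x,y)\le x+y/2$ and $\frac16+\frac12=\frac23$, induction also gives
$$E_k(t)\le6^{k-1}(2/3)^{t-1}.\tag{3}$$

The *mislabelled chain* is the argumentation network $Z_1\to Z_2\to\dots\to Z_n$ with $V_0$ taking the values $0,1,0,1,\dots$. These are the opposites of the values in its only complete labelling.

**Proposition 2.3.** *If $\ell(X)\ne0$ and $t\ge n$, then $|u_t(X)-\ell(X)|\le E_n(t)$. At the last node of the mislabelled chain, this distance equals $2$ for $t<n$ and $E_n(t)$ for $t\ge n$.*

**Proof.** Define $c_0(t)=1$ and, for $k\ge1$,
$$c_k(0)=-1,\qquad c_k(t+1)=H\big(c_{k-1}(t),c_k(t)\big).$$
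We have $H(1,-1)=0$, $H(-1,-1)=-1$ and $H(0,x)=0$. Hence $c_k(t)=-1$ for $t<k$, and $c_k(k)=0$. Since $H(1-x,1-y)=1-B(x,y)$ on $[0,1]^2$, it follows that $c_k(t)=1-E_k(t)$ for $t\ge k\ge1$.

Let $\nu_k$ be the rescaled labelling $\Gamma^k(\lambda_{da})$. We claim that
$$\nu_k(X)u_t(X)\ge c_k(t)\qquad\text{whenever }\nu_k(X)\ne0 .$$
For $k=0$ this holds by Lemma 2.2, because $\lambda_{da}\sqsubseteq\mu_t$. For $t=0$ and $k\ge1$ it is trivial.

Assume the claim at time $t$ for all $k$. Let $k\ge1$ and $b=\nu_k(X)=C_X(\nu_{k-1})\ne0$. Lemma 2.1(2) gives $b\,C_X(u_t)\ge c_{k-1}(t)$. Therefore
$$
b\,u_{t+1}(X)=H\big(b\,C_X(u_t),b\,u_t(X)\big)\ge H\big(c_{k-1}(t),c_k(t)\big)=c_k(t+1).
$$
This proves the claim, and the bound follows because $\nu_n=\ell$.

On the mislabelled chain, the numbers $\ell(Z_k)u_t(Z_k)$ satisfy the same recurrence and initial conditions as $c_k(t)$. They are therefore equal to $c_k(t)$. ∎

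The error at undecided nodes is governed by the iterates $f^s$ of
$$f(r)=H(r,r)=\frac{r(1+r)}2\qquad(0\le r\le1).$$
This function is increasing and satisfies $f(r)\le r$.

**Proposition 2.4.** *Let $\ell(X)=0$ and $s\ge0$. If $V_0$ has margin $\delta$, then*
$$|u_{n+s}(X)|\le f^s(1-\delta2^{1-n}).$$
*If $V_0$ is a labelling, then $|u_{n+s}(X)|\le f^s(1-2^{1-n})$.*

**Proof.** Call $u$ *$r$-sound* if $u(Y)$ $r$-respects $\ell(Y)$ for every $Y$. This implies $|u(X)|\le r$.

Suppose that $u_t$ is $r$-sound. Since $\ell$ is complete, Lemma 2.1(3) shows that $C_Y(u_t)$ also $r$-respects $\ell(Y)$. So $u_{t+1}(Y)\le H(r,r)$ if $\ell(Y)\ne1$, and $u_{t+1}(Y)\ge-H(r,r)$ if $\ell(Y)\ne-1$. Thus $u_{t+1}$ is $f(r)$-sound. It remains to treat time $n$.

Once $\mu_t=\lambda_{da}$, the crisp values of $u_t$ agree with $\ell$. Then $u_t$ is $r$-sound for any $r$ that bounds the moduli of its non-crisp values. At time $0$ these moduli are at most $1-2\delta$. By Lemmas 1.1 and 2.2, $u_n$ is $(1-\delta2^{1-n})$-sound.

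Now let $V_0$ be a labelling. There are two cases.

*Case 1: some initial value is not crisp.* Then $\mu_{n-1}=\lambda_{da}$. By Lemma 2.2, starting with $\eta=1$, the assignment $u_{n-1}$ is $(1-2^{1-n})$-sound. Hence so is $u_n$.

*Case 2: all initial values are crisp.* Then $u_1$ takes values in $\{-1,0,1\}$. Applying Lemma 2.2 from time $1$, starting with $\eta=1$, shows that $u_n$ is $(1-2^{1-n})$-sound. ∎

The next lemma shows that, when we start from a labelling, no undecided node can do worse than the end of the chain.

**Lemma 2.5.** *For all $n\ge1$ and $s\ge0$, we have $f^s(1-2^{1-n})\le E_n(n+s)$.*

**Proof.** For $n=1$ the left side is $0$. For $n\ge2$ put $r_n=2^{n-1}/(2^{n-1}+1)$, so that $r_n\ge1-2^{1-n}$. We prove by induction on $n$ that
$$f^s(r_n)\le E_n(n+s)\qquad(s\ge0).\tag{4}$$

Let $p(y)=y^2/(2-y)$, which maps $[0,1]$ into itself and satisfies $B(p(y),y)=f(y)$. Inequality (4) holds for $s=0$. By (2) and induction on $s$, it therefore follows from
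$$p\big(f^s(r_n)\big)\le E_{n-1}(n+s)\qquad(s\ge0).\tag{5}$$

*Base case, $n=2$.* The right side of (5) is $2^{-s-1}$. The first three values of $f^s(r_2)$ are $\frac23,\frac59,\frac{35}{81}$, and their images under $p$ are
$$\tfrac13\le\tfrac12,\qquad\tfrac{25}{117}\le\tfrac14,\qquad\tfrac{1225}{10287}\le\tfrac18 .$$
For $y>0$, the inequality $p(f(y))\le p(y)/2$ is equivalent to $4y+y^2-y^3\le2$, which holds for $y\le\frac49$. Since $\frac{35}{81}<\frac49$, this gives (5) for all remaining $s$.

*Induction step, $n\ge3$.* Direct calculation gives
$$
f(p(y))-p(f(y))=\frac{y^2(1-y)^3(2+y)}{(2-y)^2(4-y-y^2)}\ge0\qquad(0\le y\le1).
$$
As $f$ is increasing, $p\circ f^s\le f^s\circ p$ for all $s$. With $x=2^{n-2}$ we also have
$$
p(r_n)=\frac{2x^2}{(2x+1)(x+1)}\le\frac{x(2x+1)}{2(x+1)^2}=f(r_{n-1}),
$$
because $4x(x+1)\le(2x+1)^2$. Using (4) for $n-1$, we obtain
$$p\big(f^s(r_n)\big)\le f^s\big(p(r_n)\big)\le f^{s+1}(r_{n-1})\le E_{n-1}(n+s),$$
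which is (5). ∎

When the margin is small, undecided nodes can be slower than the chain. To measure this, let $\sigma(y,z)$ be the least $s\ge0$ such that $f^s(1-y)\le z$.

**Lemma 2.6.** *For $0<y,z\le\frac12$,*
$$\sigma(y,z)=\log_{3/2}(1/y)+\log_2(1/z)+O(1),$$
*with an absolute implied constant.*

**Proof.** Put $x_s=f^s(1-y)$ and $y_s=1-x_s$. Then
$$y_{s+1}=\tfrac32y_s(1-y_s/3),\qquad x_{s+1}=\tfrac12x_s(1+x_s).$$
While $y_s<\frac12$, it grows by a factor of at least $\frac54$ at each step. Let $s_0$ be the first index with $y_{s_0}\ge\frac12$. Then $y_{s_0}\le\frac58$ and $\sum_{s<s_0}y_s\le\frac52$. So $\prod_{s<s_0}(1-y_s/3)$ lies between positive absolute constants, and $s_0=\log_{3/2}(1/y)+O(1)$.

We have $\frac38\le x_{s_0}\le\frac12$, and from then on $x_{s+1}\le\frac34x_s$. Hence $\sum_{s\ge s_0}x_s\le2$, so $2^jx_{s_0+j}$ lies between positive absolute constants. The result follows. ∎

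**Proposition 2.7.** *Let $n\ge7$, $m=n-5$ and $0<\delta\le\frac12$. There is an argumentation network with $n$ nodes and an initial assignment with margin $\delta$ such that $\mathrm{Err}(t)\ge\frac12$ for $t\le m$, and*
$$\mathrm{Err}(m+s)\ge\tfrac12f^s(1-\delta2^{2-m})\qquad(s\ge0).$$

**Proof.** Take the nodes $Z_0,\dots,Z_m,W_1,\dots,W_4$ with the attacks
$$
Z_0\to Z_0,\qquad Z_0\to Z_1\to\dots\to Z_m\to W_2,\qquad W_1\to W_2\to W_3\leftrightarrow W_4 .
$$
Let $V_0(Z_0)=\frac12$, and let $V_0$ alternate between $0$ and $1$ on $Z_1,\dots,Z_m$, ending with $V_0(Z_m)=1$. On $W_1,\dots,W_4$ let $V_0$ take the values $1-\delta,0,1,0$.

The value $u_t(Z_j)$ equals $u_0(Z_j)$ for $t<j$ and $0$ for $t\ge j$. Put $w_i(t)=(-1)^{i-1}u_t(W_i)$. Then $w_1(t)=1-\delta2^{1-t}$, and $w_2(t)=w_3(t)=w_4(t)=1$ for $t\le m$. For $t\ge m$,
$$
\begin{aligned}
w_2(t+1)&=H\big(w_1(t),w_2(t)\big),\\
w_3(t+1)&=H\big(\min\{w_2(t),w_4(t)\},w_3(t)\big),\\
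w_4(t+1)&=H\big(w_3(t),w_4(t)\big).
\end{aligned}
$$
These three values cease to be crisp at times $m+1$, $m+2$ and $m+3$. Hence $\lambda_{da}$ is undecided everywhere, and $\lambda_{CP}$ decides only $W_1$ and $W_2$. In particular $\ell(W_3)=0$, so $\mathrm{Err}(t)\ge w_3(t)/2$.

Let $y=\delta2^{1-m}\le\frac14$. For $t\ge m$ we have $w_1(t)\ge1-y$. Since
$$H(1-y,1-2y)=(1-y)^2\ge1-2y,$$
we also have $w_2(t)\ge1-2y$ for all $t\ge m$. As $f^s(1-2y)\le1-2y$, induction on $s$ gives
$$\min\{w_3(m+s),w_4(m+s)\}\ge f^s(1-2y).\qquad∎$$

It remains to evaluate the time taken by the chain. For $0<\varepsilon\le\frac14$ define
$$\tau_n(\varepsilon)=\min\{t\ge1\mid E_n(t)\le2\varepsilon\}.$$
Note that $\tau_n(\varepsilon)>n$. We use the following special case of a theorem on branching random walks. Results of this kind are due to Addario-Berry and Reed [1] and Hu and Shi [10].

**Theorem 2.8** (Mallein [11, Theorem 1.1]). *Consider a branching random walk on $\mathbb R$ started from one particle at $0$. Suppose that the list $(\xi_i)$ of displacements of a particle's children is finite, is never empty, and has finitely many possible values. Suppose that its expected length exceeds $1$ and that*
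$$\mathbb E\sum_i\exp(\xi_i)=1,\qquad\mathbb E\sum_i\xi_i\exp(\xi_i)=0 .$$
*If $L_t$ is the largest position in generation $t$, then the sequence $(L_t+\frac32\ln t)_{t\ge1}$ is tight.*

Let $\gamma\approx0.22709$ be the unique root in $(0,\frac12)$ of $\gamma^\gamma(2-2\gamma)^{1-\gamma}=1$, and put
$$
\theta=\ln\frac{2-2\gamma}{\gamma},\qquad\kappa=\frac1\gamma\approx4.4035,\qquad\beta=\frac{3}{2\theta\gamma}\approx3.444 .
$$

**Proposition 2.9.** *For fixed $\varepsilon\in(0,\frac14]$,*
$$\tau_n(\varepsilon)=\kappa n-\beta\ln n+O_\varepsilon(1).$$
*For fixed $n$ and $t\to\infty$, we have $E_n(t)\sim t^{n-1}2^{n-t}/(n-1)!$.*

**Proof.** Start with one particle at $0$. Let each particle at $x$ have a child at $x+1$ and, independently with probability $\frac12$, a second child at $x$. Let $M_t$ be the least position in generation $t$. Conditioning on the first generation gives
$$\Pr(M_{t+1}\ge k)=\Pr(M_t\ge k-1)\big(1-\tfrac12\Pr(M_t<k)\big).$$
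Also $\Pr(M_t<0)=0$, and $\Pr(M_0<k)=1$ for $k\ge1$. Comparing with (2), we obtain
$$E_k(t+1)=\Pr(M_t<k).$$

Replace each position $x$ in generation $t$ by $\theta(\gamma t-x)$. The certain child now has displacement $\theta(\gamma-1)$, and the optional child has displacement $\theta\gamma$. The equation defining $\gamma$ says that $\theta\gamma=\ln(2-2\gamma)$. Hence
$$\exp(\theta(\gamma-1))=\gamma,\qquad\tfrac12\exp(\theta\gamma)=1-\gamma .$$
The two expectations in Theorem 2.8 are therefore $\gamma+(1-\gamma)=1$ and $\theta(\gamma-1)\gamma+\theta\gamma(1-\gamma)=0$.

Put $b(t)=\gamma t+\frac3{2\theta}\ln t$. By Theorem 2.8 there is $A=A(\varepsilon)$ such that $\Pr(|M_t-b(t)|>A)<\varepsilon$ for all $t\ge1$. If $b(t)\ge n+A$, then $E_n(t+1)<\varepsilon$. If $b(t)<n-A$, then $E_n(t+1)>1-\varepsilon>2\varepsilon$. Since $b'\ge\gamma$ and $b(\kappa n-\beta\ln n)=n+O(1)$, the first claim follows.

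For the second, put $x_k(t)=2^tE_k(t)$. Then $x_1(t)=2$ and
$$x_k(t+1)-x_k(t)=\big(2-E_k(t)\big)x_{k-1}(t).$$
By (3), $E_k(t)\to0$. Summing over $t$ and using induction on $k$ gives $x_k(t)\sim2^kt^{k-1}/(k-1)!$. ∎

We can now state the main theorem. Let $T(n,\delta,\varepsilon)$ be the least $t_0$ such that $\mathrm{Err}(t)\le\varepsilon$ for all $t\ge t_0$, all networks with $n$ nodes and all initial assignments with margin $\delta$.

**Theorem 2.10.** *Let $0<\delta\le\frac12$ and $0<\varepsilon\le\frac14$.*

1. *On every network with $n$ nodes, and from every $V_0$ with margin $\delta$, the schema (GR) converges to $\lambda_{CP}$. For all $t\ge0$,*
$$\mathrm{Err}(t)\le\tfrac14\max\{6^n,\,3^n/\delta\}\,(2/3)^t .$$

2. *Over all networks with $n$ nodes and all initial labellings, the largest value of $\mathrm{Err}(t)$ is exactly $1$ for $t<n$ and $E_n(t)/2$ for $t\ge n$. The mislabelled chain attains it for every $t$. Consequently,*
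$$T(n,\tfrac12,\varepsilon)=\tau_n(\varepsilon)=\kappa n-\beta\ln n+O_\varepsilon(1).$$

3. *For $n\ge7$,*
$$T(n,\delta,\varepsilon)=\max\left\{\tau_n(\varepsilon),\ \log_{3/2}\frac{3^n}{\delta}+\log_2\frac1\varepsilon\right\}+O(1),$$
*where the implied constant is independent of $n$, $\delta$ and $\varepsilon$.*

*Statements 2 and 3 remain true if only argumentation networks are allowed.*

**Proof.** 1. For $t<n$ the right side exceeds $1$, so let $t\ge n$. By Proposition 2.3 and (3), the error at a decided node is at most $\frac18 6^n(2/3)^t$. For undecided nodes, note that for $r<1$,
$$\frac{f(r)}{1-f(r)}=\frac{1+r}{2+r}\cdot\frac r{1-r}\le\frac23\cdot\frac r{1-r}.$$
By Proposition 2.4, the error at such a node is at most
$$\frac12\left(\frac23\right)^{t-n}\frac{2^{n-1}}{\delta}=\frac{3^n}{4\delta}\left(\frac23\right)^t.$$

2. The exact value of the error follows from Propositions 2.3 and 2.4 and Lemma 2.5. Since $E_n$ is non-increasing, $T(n,\frac12,\varepsilon)=\tau_n(\varepsilon)$. Now apply Proposition 2.9.

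3. Propositions 2.3 and 2.4 give
$$T(n,\delta,\varepsilon)\le\max\{\tau_n(\varepsilon),\ n+\sigma(\delta2^{1-n},2\varepsilon)\}.$$
The mislabelled chain has every margin. Together with Proposition 2.7, it gives
$$T(n,\delta,\varepsilon)\ge\max\{\tau_n(\varepsilon),\ n-5+\sigma(\delta2^{7-n},2\varepsilon)\}.$$
Apply Lemma 2.6 and the identity $n+\log_{3/2}2^n=\log_{3/2}3^n$.

The networks used for the lower bounds are argumentation networks, which proves the last assertion. ∎

**Corollary 2.11.** *If $V_0$ has margin $\delta\ge2^{-n}$, in particular if it is a labelling, then for every $t\ge4.42\,n$ rounding $V_t$ to the nearest of $0,\frac12,1$ gives $\lambda_{CP}$.*

**Proof.** Since $\log_{3/2}6<4.42$, Theorem 2.10(1) gives $\mathrm{Err}(t)<\frac14$. ∎

## 3 The Schema with Other Argumentation-Friendly Functions

We return to values in $[0,1]$ and consider argumentation networks only.

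Following [8], a function $g$ from finite sequences over $[0,1]$ to $[0,1]$ is *argumentation-friendly* if it has these properties:

- it is continuous and symmetric;
- it is unchanged by deleting an entry $1$;
- it equals $0$ exactly when some entry is $0$;
- it equals $1$ exactly when all entries are $1$, which includes the empty sequence.

In this section we also assume that $g$ is *monotone*, that is, non-decreasing in each entry. The schema $GR(g)$ of [8] is
$$V_{t+1}(X)=K\Big(g\big((1-V_t(Y))_{Y\in Att(X)}\big),\,V_t(X)\Big).$$
Write $g_d(x)=g(x,\dots,x)$, with $d$ entries. If a non-empty sequence $\Delta$ has at most $d$ entries and its least entry is $x$, then
$$g_d(x)\le g(\Delta)\le g_1(x).\tag{6}$$

The function $K$ is continuous and non-decreasing in each variable, and
$$
K(a,v)-v=\big(1-|a-\tfrac12|\big)\big(\varphi(a)-v\big),\qquad
\varphi(a)=\begin{cases}\dfrac{2a}{1+2a},&a\le\frac12,\\[2mm]\dfrac1{3-2a},&a\ge\frac12.\end{cases}\tag{7}
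$$
Here $\varphi$ is an increasing bijection of $[0,1]$ with $\varphi(1-a)=1-\varphi(a)$. If $v_{t+1}=K(a_t,v_t)$, then $\limsup v_t\le K(\limsup a_t,\limsup v_t)$, and similarly for lower limits. By (7),
$$\varphi(\liminf a_t)\le\liminf v_t\le\limsup v_t\le\varphi(\limsup a_t).\tag{8}$$

The decided nodes behave correctly for every such $g$.

**Lemma 3.1.** *Under $GR(g)$, we have $[V_t]=\lambda_{da}$ for $t\ge n$. If $\lambda_{CP}(X)$ is crisp, then $V_t(X)\to\lambda_{CP}(X)$.*

**Proof.** The function $g$ takes the values $0$ and $1$ on the same sequences as $\min$. So $[V_t]=\mu_t$, as in Lemma 2.2.

For the second claim, use induction on the least $j$ for which $\Gamma^j(\lambda_{da})(X)$ is crisp. If $j=0$, then $V_t(X)$ is constant. If $j>0$ and the label is $1$, the values of all attackers tend to $0$, so the value of $g$ tends to $1$. If $j>0$ and the label is $0$, the value of some attacker tends to $1$, so the value of $g$ tends to $0$ by (6). In both cases (8) gives the result. ∎

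We distinguish two requirements on the undecided nodes. Call $GR(g)$ *exact* on a network if $V_t\to\lambda_{CP}$ for every $V_0$. This is the conclusion of the main theorem of [8]. Call it *separating* if, for every $V_0$ and every $X$ with $\lambda_{CP}(X)=\frac12$,
$$0<\liminf V_t(X)\le\limsup V_t(X)<1 .$$
This weaker requirement keeps the three labels apart without demanding that undecided values converge.

The *$d$-star* has a centre and $d$ leaves, with a mutual attack between the centre and each leaf. Define
$$N_d(v)=\varphi\big(g_d(1-v)\big),\qquad Q_d=N_1\circ N_d .$$
Each $N_d$ is continuous and non-increasing, maps $(0,1)$ into $(0,1)$, and vanishes at $1$.

**Theorem 3.2.** *Let $g$ be monotone and argumentation-friendly, and let $d\ge1$. Let $\mathcal A_d$ be the class of finite argumentation networks in which each node has at most $d$ attackers.*

1. *$GR(g)$ is separating on all of $\mathcal A_d$ if and only if $Q_d(h)\le h$ for values $h<1$ arbitrarily close to $1$.*
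2. *$GR(g)$ is exact on all of $\mathcal A_d$ if and only if $g_1(\frac12)=g_d(\frac12)=\frac12$ and $Q_d(h)<h$ for all $h\in(\frac12,1)$.*

*If either property fails on some network in $\mathcal A_d$, then it fails on the $d$-star.*

**Proof.** *Sufficiency in 1.* Fix a network in $\mathcal A_d$ and an assignment $V_0$, and write $\lambda=\lambda_{CP}$. Take $h\in(0,1)$ with $Q_d(h)\le h$, and put $l=N_d(h)>0$. Let $\mathcal B$ be the set of assignments $V$ such that
$$V(X)\le h\ \text{ if }\lambda(X)\ne1,\qquad V(X)\ge l\ \text{ if }\lambda(X)\ne0 .$$
We show that the schema maps $\mathcal B$ into itself. Let $V\in\mathcal B$, and let $a$ be the value of $g$ in the update of $X$.

If $\lambda(X)\ne1$, then by completeness $X$ has an attacker whose label is not $0$. By (6), $a\le g_1(1-l)$, so $\varphi(a)\le Q_d(h)\le h$. By (7), $K(a,V(X))\le K(a,h)\le h$.

If $\lambda(X)\ne0$, then no attacker of $X$ has label $1$. So $a\ge g_d(1-h)$ and $\varphi(a)\ge l$. By (7), $K(a,V(X))\ge K(a,l)\ge l$.

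The crisp values of $V_n$ agree with $\lambda$, and $l\to0$ as $h\to1$. We may therefore choose $h$ so that $V_n\in\mathcal B$. The values of undecided nodes then stay in $[l,h]$.

*Sufficiency in 2.* By Lemma 3.1 we may assume that there is an undecided node. Put
$$h^*=\max_{\lambda(X)\ne1}\limsup V_t(X),\qquad l^*=\min_{\lambda(X)\ne0}\liminf V_t(X).$$
The preceding argument gives $h^*<1$. The same two observations about attackers, together with (6) and (8), give
$$h^*\le N_1(l^*),\qquad l^*\ge N_d(h^*).$$
Hence $h^*\le Q_d(h^*)$, which forces $h^*\le\frac12$. Then $l^*\ge N_d(\frac12)=\frac12$. So the value of every undecided node tends to $\frac12$.

*Necessity.* On the $d$-star, if no initial value is crisp, then $\lambda_{CP}$ is undecided everywhere. Suppose that $0<h<1$ and $Q_d(h)\ge h$. Start all leaves at $h_0=h$ and the centre at $l_0=N_d(h)$. Their values satisfy
$$h_{t+1}=K\big(g_1(1-l_t),h_t\big),\qquad l_{t+1}=K\big(g_d(1-h_t),l_t\big).$$
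By (7), $h_1\ge h_0$ and $l_1=l_0$. By monotonicity and induction, $h_t$ is non-decreasing and $l_t$ is non-increasing. Both converge, and (8) gives $h_\infty=Q_d(h_\infty)$, where $h_\infty\ge h$.

If the condition in 1 fails, choose $h$ so that $Q_d(h')>h'$ for all $h'\in[h,1)$. Then $h_\infty=1$, so the schema is not separating on the star.

If $Q_d(h)\ge h$ for some $h\in(\frac12,1)$, then $h_\infty>\frac12$, so the schema is not exact on the star. Finally, if all values on the star tend to $\frac12$, then (8) gives $N_1(\frac12)=N_d(\frac12)=\frac12$. This is equivalent to $g_1(\frac12)=g_d(\frac12)=\frac12$. ∎

**Corollary 3.3.** *Suppose in addition that $g_1(x)=x$ for all $x$. Then $GR(g)$ is exact on all of $\mathcal A_d$ if and only if*
$$g_d(x)>\frac x{4-6x}\qquad\text{for all }0<x<\tfrac12 .$$
*It is separating on all of $\mathcal A_d$ if and only if $g_d(x)\ge x/(4-6x)$ for arbitrarily small $x>0$.*

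**Proof.** For $0<x<\frac12$ we have
$$Q_d(1-x)=1-\varphi\big(\varphi(g_d(x))\big),\qquad\varphi\left(\varphi\Big(\frac{x}{4-6x}\Big)\right)=x.$$
Since $\varphi$ is increasing, this translates the conditions on $Q_d$ into the stated inequalities. The strict inequality also implies $g_d(\frac12)=\frac12$, by continuity and because $g_d(x)\le x$. ∎

A continuous t-norm $*$ without zero divisors gives such a function, namely $g(x_1,\dots,x_k)=x_1*\dots*x_k$. Recall that $z$ is *idempotent* if $z*z=z$.

**Corollary 3.4.** *For a continuous t-norm without zero divisors, the schema is exact on all finite argumentation networks if and only if each interval $[x/(4-6x),\,x]$ with $0<x<\frac12$ contains an idempotent.*

**Proof.** As $d\to\infty$, $g_d(x)$ decreases to a limit $i(x)$. It is idempotent, since $g_{2d}(x)=g_d(x)*g_d(x)$. By monotonicity it is the largest idempotent not exceeding $x$. Necessity now follows from Corollary 3.3.

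Conversely, assume the condition and let $0<x<\frac12$. If $x$ is idempotent, then $g_d(x)=x>x/(4-6x)$. Otherwise, since the idempotents form a closed set, $i(x)=i(x')$ for some $x'\in(x,\frac12)$. Then
$$g_d(x)\ge i(x')\ge\frac{x'}{4-6x'}>\frac{x}{4-6x}.\qquad∎$$

## 4 Discussion and Worked Examples

### 4.1 When to Stop Iterating

The implementation described in [8] stops when no value changes by as much as $10^{-19}$. This rule can return the wrong labelling, even in exact arithmetic and starting from a labelling.

**Example 4.1.** Take the network of Proposition 2.7 with $\delta=\frac12$ and $m=63$, so that $n=68$. In each of the first $63$ iterations some $Z_j$ changes by $\frac12$. In iteration $64$ only $W_1$ and $W_2$ change, by $2^{-65}$ and $2^{-64}$ respectively. Both amounts are below $10^{-19}$. The rule stops with $W_3$ **in** and $W_4$ **out**, although both are undecided in the limit.

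Theorem 2.10(1) and Corollary 2.11 give stopping times that are safe in exact arithmetic.

### 4.2 Worked Examples with Other Functions

**Example 4.2.** Corollary 3.3 gives the following results.

- For the product, $g_d(x)=x^d$. The schema already fails to be separating on the $2$-star.
- For the Hamacher product, $g_d(x)=x/(d-(d-1)x)$. The schema is separating on all of $\mathcal A_d$ exactly when $d\le3$.
- For $g=\alpha\min+(1-\alpha)\prod$ with $0\le\alpha\le1$, we have $g_d(x)=\alpha x+(1-\alpha)x^d$. Since $x/(4-6x)=x/4+3x^2/8+O(x^3)$, the schema is separating on all finite argumentation networks exactly when $\alpha>\frac14$.

The last item shows that attacks can accumulate while the three labels are still kept apart.

With the product, there may be no equilibrium values at all.

**Example 4.3.** Let $g$ be the product, $|S|=d\ge27$, $R=S\times S$ and $V_0\equiv\frac12$. All nodes share a rational value $v_t$, and $v_{t+1}=F(v_t)$, where $F(v)=K((1-v)^d,v)$.

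Suppose that $v_t\to v$. Then $v=\varphi((1-v)^d)$, so $0<v<1$. Also $(1-v)^d<\frac12$, since otherwise $v\ge\frac12$ and hence $(1-v)^d\le2^{-d}$. Near $v$ we therefore have $F(x)=(1-x)^{d+1}+x/2$, and so
$$(1-v)^{d+1}=v/2 .$$
Thus $1-v$ is a root of $2y^{d+1}+y-1$. The only candidate for a rational root in $(0,1)$ is $\frac12$, which is not a root. So $v$ is irrational, and $v_t\ne v$ for all $t$.

At $x=3/(d+4)$ we have $(1-x)^{d+1}>\exp(-3)>\frac3{62}\ge x/2$. Hence $v>3/(d+4)$, and
$$F'(v)=\frac12-\frac{(d+1)v}{2(1-v)}<-1 .$$
It follows that $|v_{t+1}-v|>|v_t-v|>0$ for all large $t$, which contradicts $v_t\to v$. The sequence has no limit.

## 5 Comparisons with Other Work

The closest work is that of Gabbay and Rodrigues [8]. They introduced the schema and its variant $GR(g)$, proved that the crisp values stabilise, and identified the limit for $g=\min$. They also suggested using the schema on abstract dialectical frameworks and gave an example. Theorem 2.10 proves convergence for general acceptance conditions and adds matching upper and lower bounds on its speed. Theorem 3.2 replaces the hypothesis $g=\min$ by a condition that is necessary and sufficient among monotone argumentation-friendly functions.

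The target labelling is due to Caminada and Pigozzi [5], and Booth [2] extended their constructions to abstract dialectical frameworks. A discrete version of the schema is used in the solver EqArgSolver [14]; see also [9]. If only the labelling is wanted, discrete propagation is quicker in the worst case, since Lemma 1.1 needs at most $2n$ rounds. Our results concern the real-valued schema.

Mossakowski and Neuhaus [12] and Potyka [13] prove convergence for broad families of weighted semantics. Potyka derives running times on cyclic graphs from the contraction principle. That principle does not give Theorem 2.10, because every complete labelling is a fixed point of (GR), whereas a contraction has only one. These authors also use groups of mutually attacking arguments to make other iterations diverge. Example 4.3 is of the same kind.

Tang, Wu and Zhou [17] and Tang [16] study equations built from t-norms. In [16], idempotence of $\frac12$ is used to make complete labellings solve the equations. Our question is whether the iteration reaches the prescribed labelling from every initial assignment. For this, idempotence of $\frac12$ is necessary but not sufficient. For instance, the t-norm equal to $2xy$ on $[0,\frac12]^2$ and to $\min\{x,y\}$ elsewhere fails the test of Corollary 3.4.

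Two of our methods come from other fields. Bounding upper and lower limits in terms of each other, as in Theorem 3.2, is the small-gain method for monotone and mixed monotone systems [7, 15]. Representing a travelling front by the extreme particle of a branching process is classical, and the logarithmic correction goes back to Bramson [3]. Theorem 2.8 is the only substantial external result used in our proofs, and it is needed only for the formula $\kappa n-\beta\ln n+O_\varepsilon(1)$.

## 6 Conclusions and Future Research

We have determined the worst-case convergence time of the Gabbay–Rodrigues schema on finite networks. The answer is exact for initial labellings. For arbitrary initial values and $n\ge7$, it is correct up to an absolute additive constant. The linear behaviour reported in [8] holds at fixed tolerance when $\log(1/\delta)=O(n)$, but no bound independent of the margin $\delta$ exists. We have also found which monotone argumentation-friendly functions preserve the convergence theorem, and shown that it suffices to test them on stars.

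Three questions remain open here. Is there a comparable criterion for functions that are not monotone? For which separating functions do the undecided values always converge? Can one decide, for a given network and rational initial values, whether the schema with the product converges?
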